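# Multi-Objective Monotone Submodular Maximization under I.I.D. Weights: The Optimal Regret Ratio in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret ratio minimization summarizes the trade-offs among $d$ submodular objectives by $k$ solutions. An efficient algorithm loses once because $k$ is limited, and again because submodular maximization is hard. We determine how the two losses combine when the objectives are monotone, the constraint is a matroid, the user's weights are i.i.d. (bounded or log-concave), $k=e^{Rd}$ and $d\to\infty$. With regret measured as expected loss divided by expected optimum, the best ratio attainable in polynomial time in the value oracle model converges to $1-\theta(R)$. Here $\theta$ is given by a one-dimensional rate–distortion problem. Unless NP = RP, the lower bound also holds for weighted maximum coverage, and it carries over to the usual maximum and average regret ratios.

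For weights uniform in $[0,1]^d$, one solution achieves regret $1/2+\epsilon$, and $e^{o(d)}$ solutions cannot asymptotically beat $1/2$. For a uniformly random non-negative unit vector, the limiting regret reaches $1/e$ at $k=c^d$ for a constant $c\in[3.2,10.1]$, and exceeds $1/e$ for every smaller base.

## Introduction

Let $f_1,\dots,f_d$ be submodular objectives over a feasible solution set $\mathcal C$. A user with weight vector $\boldsymbol w\in\mathbb R_+^d$ values a solution $X$ at $f^{\boldsymbol w}(X)=\sum_iw_if_i(X)$. Soma and Yoshida (2017) asked for a set $S\subseteq\mathcal C$ of at most $k$ solutions with small regret ratio

$$\mathrm{rr}(S)=\sup_{\boldsymbol w\in\mathbb R_+^d}\left(1-\frac{\max_{X\in S}f^{\boldsymbol w}(X)}{\max_{X\in\mathcal C}f^{\boldsymbol w}(X)}\right).\tag{1}$$

Given an $\alpha$-approximation algorithm for one objective, their algorithm POLYTOPE guarantees $1-\alpha+O(1/k)$ when $d=2$. Feng and Qian (2021) introduced RRMS, which samples weight vectors and solves one weighted sum for each. They gave the bound $1-\alpha+O(\sqrt{d-1}\,(\frac d{k-d})^{1/(d-1)})$ for all $d$. For fixed $d$, the algorithm HS-RRM of Wang, Zheng, and Meng (2023) reduces the last term to $O((k-d)^{-2/(d-1)})$.

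Two lower bounds are known. Geometry forces regret $\Omega(k^{-2/(d-1)})$ (Soma and Yoshida 2017; Xie et al. 2018). For monotone objectives, computational hardness forces regret $1/e$ (Nemhauser and Wolsey 1978; Feige 1998). These bounds come from different instances and do not say how the two losses interact.

In this paper, we answer this question for monotone objectives and random weights, as $d\to\infty$ with $k^{1/d}=e^R$ held fixed. Let the weights be independent copies of a random variable $W$, and let $T$ be uniform on $[0,1]$ and independent of everything else. The optimal ratio of expected loss to expected optimum converges to $1-\theta(R)$, where

$$\theta(R)=\max\big\{\theta:\ \theta W\preceq e^{-T}\,\mathbb E[W\mid U]\ \text{ for some } U \text{ with } I(W;U)\le R\big\}.\tag{2}$$

Here $I$ is mutual information and $\preceq$ is the increasing convex order.

Eq. (2) separates the two losses. Limiting $k$ replaces each weight by a conditional mean, which reduces its spread. Limiting computation multiplies each weight by the random factor $e^{-T}$. This factor has mean $1-1/e$, but it also *restores* spread, so the two losses partly cancel. For methods that only collect the outputs of an arbitrary $\alpha$-approximation algorithm, such as the three above, we show that $e^{-T}$ is replaced by the constant $\alpha$.

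Our lower bound also applies to Eq. (1), although we do not claim that it is tight for that worst-case measure.

Averaging over users goes back to segmentation problems (Kleinberg, Papadimitriou, and Raghavan 2004), and Zeighami and Wong (2019) studied the average regret ratio for explicitly listed solutions. For fixed $d$, Chekuri, Vondrák, and Zenklusen (2010) approximate any feasible objective vector within $1-1/e-\epsilon$. Closest in spirit is the work of Rubinstein and Zhao (2022), who found the optimal ratio for one objective under a random budget. Our coding arguments follow rate–distortion theory (Cover and Thomas 2006). Other borrowed ideas are credited where they are used.

## Preliminaries

The functions $f_i:2^V\to\mathbb R_+$ are monotone and submodular, and $n=|V|$. The family $\mathcal C$ consists of the independent sets of a matroid, and we may assume that all singletons are feasible. Both are given by oracles. Running time counts oracle calls, arithmetic operations, and samples from fixed distributions that do not depend on the instance.

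We write $[d]=\{1,\dots,d\}$, use $\circ$ for the entrywise product, and put

$$h(\boldsymbol w)=\max_{X\in\mathcal C}f^{\boldsymbol w}(X),\qquad h_S(\boldsymbol w)=\max_{X\in S}f^{\boldsymbol w}(X).$$

Both functions are convex, non-decreasing and positively homogeneous. We assume $h(\boldsymbol 1)>0$.

Throughout, $W\ge0$ has positive mean, and either is bounded or has a log-concave density. We call $W$ *smooth* if, in addition, it is a Lipschitz function of a standard Gaussian and $\Pr[W=0]=0$. The uniform distribution on $[0,1]$ and the half-normal distribution are smooth.

**Definition 1.** *Let $\boldsymbol w$ consist of $d$ independent copies of $W$. The aggregate and average regret ratios of $S$ are*

$$\mathrm{rr}_{\rm agg}(S)=1-\frac{\mathbb E\,h_S(\boldsymbol w)}{\mathbb E\,h(\boldsymbol w)},\qquad \mathrm{rr}_{\rm avg}(S)=1-\mathbb E\,\frac{h_S(\boldsymbol w)}{h(\boldsymbol w)},$$

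*where $0/0=1$. For fixed $d$ and $k$, let $\rho_{\rm agg}(d,k)$ and $\rho_{\rm avg}(d,k)$ be the infima of the expected ratios that a randomized algorithm, running in time polynomial in $n$, can guarantee with $k$ solutions.*

Both ratios are at most $\mathrm{rr}(S)$. We will also use

$$\mathbb E\,h(\boldsymbol w)^2\le C_W\,(\mathbb E\,h(\boldsymbol w))^2,\tag{3}$$

where $C_W$ depends only on $W$. For bounded $W$, this follows from $h(\boldsymbol w)\le\|W\|_\infty h(\boldsymbol 1)$ and $\mathbb Eh(\boldsymbol w)\ge h(\boldsymbol 1)\mathbb EW$. For log-concave $W$, it is the equivalence of the first two moments of a seminorm under a log-concave measure (Borell 1974), applied to $h(|w_1|,\dots,|w_d|)$.

For an integrable $Z\ge0$ and $p\in(0,1]$, let

$$\Lambda_p(Z)=\min_{t\ge0}\big(pt+\mathbb E(Z-t)^+\big).$$

This is the integral of the quantile function of $Z$ over $[1-p,1]$. The definition gives

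$$\mathbb E[Z\mathbf 1_E]\le\Lambda_p(Z)\quad\text{for every event $E$ with }\Pr[E]\le p.\tag{4}$$

We write $Z\preceq Z'$ if $\Lambda_p(Z)\le\Lambda_p(Z')$ for all $p$. Equivalently, $\mathbb E\phi(Z)\le\mathbb E\phi(Z')$ for every non-decreasing convex $\phi$ (Shaked and Shanthikumar 2007, Section 4.A).

Let $\mathcal Q_R$ be the set of joint laws of $(W,Y)$ with $\mathbb E[W\mid Y]=Y$ and $I(W;Y)\le R$, measured in nats. If $I(W;U)\le R$, then $Y=\mathbb E[W\mid U]$ qualifies. For a random variable $D\in(0,1]$ independent of $(W,Y)$, define

$$\theta_D(R)=\sup_{\mathcal Q_R}\ \inf_{0<p\le1}\frac{\Lambda_p(DY)}{\Lambda_p(W)}.$$

The function $\theta$ in Eq. (2) is the case $D=e^{-T}$. Taking $p=1$ shows that $\theta(R)\le1-1/e$.

**Lemma 1.** *The supremum is attained, and $\theta_D$ is non-decreasing and continuous on $[0,\infty)$. For every $c>\theta_D(R)$, there are a finite set $P\subset(0,1]$ and a rational probability vector $(\lambda_p)_{p\in P}$ such that*

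$$\sum_{p\in P}\lambda_p\Lambda_p(DY)\le c\sum_{p\in P}\lambda_p\Lambda_p(W)\quad\text{for all laws in }\mathcal Q_R.\tag{5}$$

*Proof.* Since $\mathbb EY^2\le\mathbb EW^2<\infty$, the laws in question are tight and uniformly integrable. The conditions $\mathbb E[(W-Y)\phi(Y)]=0$, for bounded continuous $\phi$, are linear and survive weak limits. Mutual information is weakly lower semicontinuous, and it is convex when the law of $W$ is fixed. Hence $\mathcal Q_R$ is convex and compact.

Each $\Lambda_p(DY)$ is an infimum of continuous linear functionals of the law, so it is concave and upper semicontinuous. The supremum is therefore attained. Monotonicity is clear. Mixing laws shows that $\theta_D$ is concave, and thus continuous on $(0,\infty)$. A limit point of maximizers as $R\downarrow0$ lies in $\mathcal Q_0$, which gives continuity at $0$.

Choose $c'\in(\theta_D(R),c)$. The closed subsets $\{\Lambda_p(DY)\ge c'\Lambda_p(W)\}$ of $\mathcal Q_R$ have empty intersection, so the same holds for $p$ in some finite set $P$. The vectors dominated by $(\Lambda_p(DY))_{p\in P}$ for some law in $\mathcal Q_R$ form a convex down-closed set that misses $(c'\Lambda_p(W))_{p\in P}$. A separating hyperplane gives Eq. (5) with $c'$ in place of $c$ and with non-zero $\lambda\ge0$. Replace each $\lambda_p$ by a rational in $[\lambda_p,c\lambda_p/c']$ and normalize. □

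## The RRMQ Algorithm

We first describe the algorithm that matches the lower bound, called RRMQ (Regret Ratio Minimization by Quantization). Like RRMS, it samples weight vectors and computes one solution for each. The sampled entries follow the law of $Y$ rather than that of $W$.

**Algorithm 1** RRMQ Algorithm

**Input**: objectives $f_1,\dots,f_d$; matroid $\mathcal C$; integer $k$
**Parameter**: the law of $Y$; integer $m\ge4$
**Output**: at most $k$ solutions
**Process**:
1. For each $l\in[k]$, draw $\boldsymbol u^l$ with independent entries distributed as $Y$.
2. For each $l\in[k]$, let $X^l$ be the output of Algorithm 2 on $\boldsymbol u^l$.
3. Return $S=\{X^1,\dots,X^k\}$.

Algorithm 2 queries the objectives individually. It keeps $m$ points $x_1,\dots,x_m$ of the matroid polytope, with mean $\bar x$. Each objective travels from $0$ to $\bar x$ by adding these points in its own random order. Given permutations $\pi_1,\dots,\pi_d$ of $[m]$, define

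$$j_i(t)=\pi_i(\lceil mt\rceil),\qquad\gamma_i(t)=\int_0^tx_{j_i(s)}\,ds,\qquad t\in(0,1].$$

Note that $\gamma_i(1)=\bar x$ for every $i$.

**Algorithm 2** Random-Order Ascent Procedure

**Input**: weight vector $\boldsymbol u$
**Output**: one feasible solution
**Process**:
1. Let $M=\max_{v\in V}f^{\boldsymbol u}(\{v\})$. If $M=0$, return $\emptyset$.
2. Draw $\pi_1,\dots,\pi_d$ independently and uniformly, and set every $x_j=0$.
3. Let $K=m^3n^2$, and draw $s$ uniformly from $\{0,\dots,K-1\}$.
4. Repeat $s$ times:
   - Draw $t$ uniformly from $(0,1]$.
   - For each $i$, draw $Z_i\subseteq V$ by including items independently with probabilities $\gamma_i(t)$.
   - For $j\in[m]$ and $v\in V$, let $\hat G_j(v)=e^{t-1}\sum_{i:\,j_i(t)=j}u_i\big(f_i(Z_i\cup\{v\})-f_i(Z_i\setminus\{v\})\big)$.
   - Replace each $x_j$ by the Euclidean projection of $x_j+\hat G_j/(mnM)$ onto the matroid polytope.
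5. Return the result of swap rounding $\bar x$.

The projection takes polynomial time (Fujishige 2005). Let $F_i$ be the multilinear extension of $f_i$. Swap rounding returns, in polynomial time, a feasible $X$ with $\mathbb Ef_i(X)\ge F_i(\bar x)$ for all $i$ (Chekuri, Vondrák, and Zenklusen 2010).

The factor $e^{t-1}$ comes from non-oblivious local search (Filmus and Ward 2014; Zhang et al. 2022), and the update is online gradient ascent (Zinkevich 2003). The additional ingredient is the separate order for each objective.

## Theoretical Analysis

**Theorem 1.** *If $(\ln k_d)/d\to R\in[0,\infty)$, then*

$$\lim_{d\to\infty}\rho_{\rm agg}(d,k_d)=1-\theta(R).$$

*If $W$ is smooth and $R>0$, then $\rho_{\rm avg}(d,k_d)$ has the same limit.*

Since $\theta$ is continuous, Theorem 1 follows from the next two theorems.

**Theorem 2.** *Fix $R\ge0$ and $\epsilon\in(0,1)$. For every sufficiently large $d$ and every $k\le e^{Rd}$, consider algorithms that guarantee $\mathbb E\,\mathrm{rr}_{\rm agg}(S)\le1-\theta(R)-\epsilon$ with $k$ solutions under a cardinality constraint.*

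*(a) No such algorithm makes only $2^{o(n)}$ value queries.*

*(b) Unless NP = RP, no such algorithm runs in polynomial time, even if the instances are restricted to multi-objective weighted maximum coverage.*

*Both statements also hold for $\mathrm{rr}_{\rm avg}$ and $\mathrm{rr}$.*

**Theorem 3.** *Fix $R\ge0$ and $\epsilon>0$, and let $d$ be sufficiently large.*

*(a) With suitable parameters and $k=\lceil e^{Rd}\rceil$, RRMQ achieves $\mathbb E\,\mathrm{rr}_{\rm agg}(S)\le1-\theta(R)+\epsilon$. For $R=0$, this holds for every $d$.*

*(b) If $W$ is smooth, the same bound on $\mathbb E\,\mathrm{rr}_{\rm avg}(S)$ is achievable with $d^{O(1)}e^{Rd}$ solutions, where the exponent depends on $W$ and $\epsilon$.*

*In both cases, the time per solution is polynomial in $n$ and $d$.*

### The Lower Bound

We start from a single objective. A monotone submodular function $g:2^N\to[0,1]$ with budget $b$ is *perfect* if some set of $b$ items has value $1$. Given $\eta>0$, a set $B$ with $|B|\le b$ is *exceptional* if

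$$g(B)>1-e^{-|B|/b}+\eta.$$

The next lemma records known hardness results in the form we need.

**Lemma 2.** *Fix $\eta\in(0,1)$.*

*(a) For all large $b$, there is a distribution over perfect functions with $|N|=O(b)$ on which any algorithm that makes $2^{o(b)}$ queries and outputs $O(1)$ sets finds an exceptional set with probability $o(1)$.*

*(b) It is NP-hard to distinguish perfect coverage functions from coverage functions with no exceptional set.*

*Proof.* Part (b) is due to Feige (1998), in the form given by Feige, Lovász, and Tetali (2004). It is NP-hard to decide whether $b$ sets cover the universe, or whether, for each $s\le b$, any $s$ sets cover at most a fraction $1-(1-1/b)^s+\eta/2$. The parameter $b$ may be taken arbitrarily large, and $|(1-1/b)^s-e^{-s/b}|\le1/b$.

For (a), we use a hidden set, following Nemhauser and Wolsey (1978). Let $t=\lceil\eta b/2\rceil$, $b'=b-t$ and $q=1-1/b'$. Put

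$$\beta(a)=q^a\quad(0\le a\le b),\qquad\beta(a)=q^b\big(1-(a-b)/b'\big)^+\quad(a>b).$$

The differences $\Delta(a)=\beta(a)-\beta(a+1)$ are non-increasing and satisfy $\beta(a)\le b'\Delta(a)\le1$.

Let $|N|=\lceil2^{8/\eta}\rceil b$, and let $H\subset N$ be a uniformly random set of size $b$. Define $g(B)=|B|/b$ for $|B|\le t$. For $|B|\ge t$, define

$$g(B)=1-\beta(a)(1-c/b),\qquad c=\max(|B\cap H|,t),\quad a=|B|-c.$$

Then $g(H)=1$. All marginal gains equal $1/b$ while $|B|<t$. After that, an item outside $H$ gains $\Delta(a)(1-c/b)$. An item of $H$ gains $b'\Delta(a)/b$ if $|B\cap H|<t$, and $\beta(a)/b$ otherwise. Since $a$ and $c$ are non-decreasing in $B$, the function $g$ is monotone and submodular.

Let $g_0$ be defined by the same formulas with $c=t$, so that it does not depend on $H$. If $|B|\ge3b$, then $g(B)=g_0(B)=1$. For any other fixed $B$,

$$\Pr[g(B)\ne g_0(B)]\le\Pr[|B\cap H|>t]\le2^{3b}(b/|N|)^t\le2^{-b}.$$

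Run the algorithm on $g_0$. By a union bound, with probability $1-o(1)$ the two functions agree on all its queries and outputs. In that case it behaves identically on $g$.

It remains to check that $g_0$ has no exceptional set. This is clear for sizes at most $t$. For $t\le s\le b$, we have $(s-t)/b'\le s/b$ and $q^{b'}\ge q/e$, so $q^{s-t}\ge qe^{-s/b}$. A set of size $s$ therefore has value at most $1-e^{-s/b}+(t+1)/b$, and $(t+1)/b\le\eta$ for large $b$. □

The idea behind Theorem 2 is to attach a ranking of the objectives to every item. The hidden optimum can adopt each user's own ranking, whereas $k$ solutions capture only $\ln k$ nats about the user. An efficient solution may also hedge among rankings, and Lemma 2 limits what it gains by doing so.

*Proof of Theorem 2.* Apply Lemma 1 with $D=e^{-T}$ and $c=\theta(R)+\epsilon/4$. Put $\Sigma=\sum_p\lambda_p\Lambda_p(W)>0$ and $\eta=\epsilon\Sigma/(4\mathbb EW)$.

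**The instance.** Given $(g,b)$, let $V$ consist of all pairs $(a,\sigma)$, where $a\in N$ and $\sigma$ is a permutation of $[d]$. The constraint is $|X|\le b$. Define

$$X_{i,p}=\{a:(a,\sigma)\in X\text{ for some $\sigma$ with }\sigma(i)\le pd\},\qquad f_i(X)=\sum_{p\in P}\lambda_p\,g(X_{i,p}).$$

The map $X\mapsto X_{i,p}$ preserves unions, so $f_i$ is monotone and submodular. A query to $f_i$ costs $|P|$ queries to $g$.

If $g$ is a coverage function on a universe $\Omega$, we obtain a weighted coverage instance on $\Omega\times[d]\times P$. The item $(a,\sigma)$ covers $(\omega,i,p)$ when $a$ covers $\omega$ and $\sigma(i)\le pd$. This element has weight $\lambda_p/|\Omega|$ in objective $i$ and weight zero in the others.

**The optimum.** Suppose that $g(H)=1$ and $|H|=b$. Take $X=H\times\{\sigma\}$, where $\sigma$ ranks the entries of $\boldsymbol w$ in decreasing order. Then

$$\frac{h(\boldsymbol w)}d\ \ge\ \Sigma_d:=\frac1d\sum_p\lambda_p\cdot\big(\text{sum of the $\lfloor pd\rfloor$ largest entries of }\boldsymbol w\big).\tag{6}$$

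The empirical quantile function converges in $L_1$ to that of $W$. Hence $\Sigma_d\to\Sigma$ in probability, and $\liminf_d\mathbb E\Sigma_d\ge\Sigma$ by Fatou's lemma.

**Solutions with no exceptional projection.** Fix feasible solutions $S=\{X^1,\dots,X^k\}$ such that no $X^l_{i,p}$ is exceptional. Put $q_{l,i,p}=|X^l_{i,p}|/b\in[0,1]$. For each $p$, an item of $X^l$ contributes to at most $pd$ of the projections, so

$$\frac1d\sum_iq_{l,i,p}\le p.\tag{7}$$

Let $L$ be the index of the best solution in $S$ for $\boldsymbol w$. Let $J$ be uniform on $[d]$ and independent of $\boldsymbol w$, and set $Y=\mathbb E[w_J\mid J,L]$. The variable $w_J$ is distributed as $W$ and is independent of $J$. Since the entries of $\boldsymbol w$ are independent,

$$I(w_J;Y)\le I(w_J;J,L)=\frac1d\sum_iI(w_i;L)\le\frac{I(\boldsymbol w;L)}d\le\frac{\ln k}d\le R.$$

Thus the law of $(w_J,Y)$ belongs to $\mathcal Q_R$.

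By Eq. (7), the event $\{T\le q_{L,J,p}\}$ has probability at most $p$. Using $1-e^{-q}=\mathbb E[e^{-T}\mathbf 1\{T\le q\}]$, followed by Eqs. (4) and (5), we get

$$\begin{aligned}\frac{\mathbb Eh_S(\boldsymbol w)}d&\le\sum_p\lambda_p\,\mathbb E\big[w_J(1-e^{-q_{L,J,p}})\big]+\eta\,\mathbb EW\\&=\sum_p\lambda_p\,\mathbb E\big[Ye^{-T}\mathbf 1\{T\le q_{L,J,p}\}\big]+\eta\,\mathbb EW\\&\le\sum_p\lambda_p\Lambda_p(Ye^{-T})+\eta\,\mathbb EW\ \le\ (\theta(R)+\epsilon/2)\,\Sigma.\end{aligned}\tag{8}$$

For perfect $g$ and large $d$, Eqs. (6) and (8) give $\mathrm{rr}_{\rm agg}(S)\ge1-\theta(R)-3\epsilon/4$. The same bound holds for $\mathrm{rr}_{\rm avg}$, and therefore for $\mathrm{rr}$, because for every $\delta\in(0,1)$,

$$\mathbb E\frac{h_S(\boldsymbol w)}{h(\boldsymbol w)}\le\Pr[\Sigma_d<(1-\delta)\Sigma]+\frac{\theta(R)+\epsilon/2}{1-\delta}.$$

The required size of $d$ depends on neither $g$ nor $S$.

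**The reduction.** On every perfect instance, an algorithm with the stated guarantee must therefore produce an exceptional projection with probability at least $\epsilon/4$. For fixed $d$, there are $O(1)$ projections and $n=d!\,|N|$. Part (a) now follows from Lemma 2(a). Testing the projections gives a one-sided-error algorithm for the problem in Lemma 2(b), which proves (b). □

### The Matching Upper Bound

The next lemma shows that Algorithm 2 competes with the *exact* optimum under randomly discounted weights.

**Lemma 3.** *Let $\boldsymbol D$ consist of $d$ independent copies of $e^{-T}$. The output $X$ of Algorithm 2 satisfies*

$$\mathbb Ef^{\boldsymbol u}(X)\ge(1-4/m)\,\mathbb E\,h(\boldsymbol u\circ\boldsymbol D).$$

*Proof.* The case $M=0$ is trivial. Fix the permutations, and put

$$c_{ij}=\int_0^1e^{t-1}\mathbf 1\{j_i(t)=j\}\,dt,\qquad\boldsymbol c_j=(c_{ij})_{i\in[d]}.$$

Let $O_j$ be an optimal solution for the weight vector $\boldsymbol u\circ\boldsymbol c_j$, and let $y=(\mathbf 1_{O_1},\dots,\mathbf 1_{O_m})$. Let $G(x)$ be the expectation of $\hat G$ in state $x=(x_1,\dots,x_m)$.

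Monotonicity and submodularity give $\langle\nabla F_i(z),\mathbf 1_O\rangle\ge f_i(O)-F_i(z)$ for all $z$ and $O$. Since $\gamma_i'(t)=x_{j_i(t)}$ almost everywhere,

$$\begin{aligned}\langle G(x),y-x\rangle&=\sum_iu_i\int_0^1e^{t-1}\big\langle\nabla F_i(\gamma_i(t)),\mathbf 1_{O_{j_i(t)}}-\gamma_i'(t)\big\rangle\,dt\\&\ge\sum_iu_i\int_0^1\Big(e^{t-1}f_i(O_{j_i(t)})-\frac d{dt}\big[e^{t-1}F_i(\gamma_i(t))\big]\Big)dt\\&\ge\sum_jh(\boldsymbol u\circ\boldsymbol c_j)-\sum_iu_iF_i(\bar x).\end{aligned}\tag{9}$$

For each item $v$, the entries $\hat G_j(v)$ are non-negative and sum to at most $M$. Hence $\|\hat G\|^2\le nM^2$. Let $\zeta=1/(mnM)$, and let $x^s$ be the state after $s$ steps. Projection does not increase the distance to $y$, so

$$\mathbb E\|x^{s+1}-y\|^2\le\mathbb E\|x^s-y\|^2-2\zeta\,\mathbb E\langle G(x^s),y-x^s\rangle+\zeta^2nM^2.$$

Summing over $s$ and using $\|y\|^2\le mn$ gives

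$$\frac1K\sum_{s<K}\mathbb E\langle G(x^s),y-x^s\rangle\le\frac{mn}{2\zeta K}+\frac{\zeta nM^2}2=\frac Mm.$$

By Eq. (9) and the rounding guarantee, $\mathbb Ef^{\boldsymbol u}(X)\ge\sum_jh(\boldsymbol u\circ\boldsymbol c_j)-M/m$.

Now average over the permutations. For fixed $j$, the numbers $mc_{ij}$ are independent, and each is the mean of $e^{t-1}$ over a uniformly chosen one of $m$ equal subintervals of $[0,1]$. We can thus couple them with $\boldsymbol D$ so that $m\boldsymbol c_j\ge e^{-1/m}\boldsymbol D$. Therefore

$$\mathbb E\sum_jh(\boldsymbol u\circ\boldsymbol c_j)\ge(1-1/m)\,\mathbb Eh(\boldsymbol u\circ\boldsymbol D).$$

Finally, $M\le h(\boldsymbol u)\le e\,\mathbb Eh(\boldsymbol u\circ\boldsymbol D)$ and $1+e<4$. □

*Proof of Theorem 3(a).* If $R>0$, choose $R'<R$ with $\theta(R')\ge\theta(R)-\epsilon/3$. If $R=0$, let $R'=0$. Let $(W,Y)$ attain $\theta(R')$, and take $m\ge12/\epsilon$.

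Let $(\boldsymbol w,\boldsymbol y)$ consist of $d$ independent copies of $(W,Y)$, and let $X$ be the output of Algorithm 2 on $\boldsymbol y$. Since $\mathbb E[\boldsymbol w\mid\boldsymbol y]=\boldsymbol y$,

$$\mathbb Ef^{\boldsymbol w}(X)=\mathbb Ef^{\boldsymbol y}(X)\ge(1-4/m)\,\mathbb Eh(\boldsymbol y\circ\boldsymbol D)\ge(1-4/m)\,\theta(R')\,\mathbb Eh(\boldsymbol w).\tag{10}$$

The last step applies $\theta(R')W\preceq Ye^{-T}$ to one coordinate at a time. If $R=0$, then $Y$ is constant and the proof is complete.

For $R>0$, we use rejection sampling as in Harsha et al. (2010). Let $\ell(\boldsymbol w,\boldsymbol y)$ be the density of the joint law with respect to the product of its marginals. Put $\Gamma=e^{(R+R')d/2}$ and $\ell'=\ell\,\mathbf 1\{\ell\le\Gamma\}$. Under the joint law, $\ln\ell$ is a sum of $d$ i.i.d. integrable terms with mean at most $R'$. Thus $\Pr[\ell>\Gamma]\to0$.

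For the analysis, let a user $\boldsymbol w$ scan $\boldsymbol u^1,\dots,\boldsymbol u^k$, stopping at $\boldsymbol u^l$ with probability $\ell'(\boldsymbol w,\boldsymbol u^l)/\Gamma$ and then taking $X^l$. Given $\boldsymbol w$, each trial stops with probability at most $1/\Gamma$. The selected vector therefore has sub-probability density, with respect to the law of $\boldsymbol y$, at least

$$\frac{\ell'}\Gamma\sum_{l=0}^{k-1}(1-1/\Gamma)^l\ge(1-e^{-k/\Gamma})\,\ell'.$$

By the Cauchy–Schwarz inequality and Eq. (3),

$$\mathbb Eh_S(\boldsymbol w)\ge(1-e^{-k/\Gamma})\Big(\mathbb Ef^{\boldsymbol w}(X)-\sqrt{C_W\Pr[\ell>\Gamma]}\ \mathbb Eh(\boldsymbol w)\Big).$$

Since $k/\Gamma\to\infty$, Eq. (10) proves the claim, uniformly over instances. □

To handle the average regret ratio, we show that $h_S$ is nearly determined by a few weights. The proof is the junta argument of Friedgut (1998), carried out in Gaussian space. Feldman and Vondrák (2016) proved an analogue on the Boolean cube.

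**Lemma 4.** *Let $W$ be smooth and let $\delta>0$. There is an integer $a$, depending only on $W$ and $\delta$, with the following property. If $h(\boldsymbol 1)=1$, then for every non-empty $S\subseteq\mathcal C$ some $A\subseteq[d]$ with $|A|\le a$ satisfies*

$$\mathbb E\big|h_S(\boldsymbol w)-\mathbb E[h_S(\boldsymbol w)\mid\boldsymbol w_A]\big|\le\delta^2.$$

*Proof.* Write $h_S(\boldsymbol w)=\Phi(\boldsymbol z)$ for a standard Gaussian vector $\boldsymbol z$. Then $\Phi$ is $\kappa$-Lipschitz for the maximum norm, where $\kappa$ depends only on $W$. Hence $\sum_i|\partial_i\Phi|\le\kappa$ almost everywhere. The set $A=\{i:\|\partial_i\Phi\|_1\ge\kappa/a\}$ has at most $a$ elements.

Expand $\Phi$ in Hermite polynomials. Terms of degree above $r$ have total squared norm at most $\mathbb E\|\nabla\Phi\|^2/r\le\kappa^2/r$. By hypercontractivity, terms of degree at most $r$ that involve $z_i$ have total squared norm at most

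$$3^r\|\partial_i\Phi\|_{4/3}^2\le3^r\kappa^{1/2}\|\partial_i\Phi\|_1^{3/2}.$$

Summing over $i\notin A$ gives $\|\Phi-\mathbb E[\Phi\mid\boldsymbol z_A]\|_2^2\le\kappa^2(1/r+3^r/\sqrt a)$. Choose $r$ large, and then $a$. □

*Proof of Theorem 3(b).* Write $\theta=\theta(R)$. We may assume $\theta>0$. Fix $\delta\in(0,\theta/3)$, take $a$ from Lemma 4, and normalize $h(\boldsymbol 1)=1$ for the analysis.

Consider all pairs $(A,\boldsymbol v)$ with $|A|\le a$ and $\boldsymbol v\in(\delta^2\mathbb Z\cap[0,d])^A$. For each pair, run RRMQ $d$ times independently, with the sampled entries in $A$ replaced by $\boldsymbol v$. Let $S$ be the union of the outputs. It has $d^{O(1)}e^{Rd}$ elements.

The proof of (a) applies conditionally on $\boldsymbol w_A=\boldsymbol v$, uniformly over these pairs. Indeed, $\theta v_i\preceq v_ie^{-T}$ because $\theta\le1-1/e$. Eq. (3) persists up to a constant factor, because $h(\boldsymbol v,\boldsymbol w')$ lies between the maximum and the sum of $h(\boldsymbol v,\boldsymbol 0)$ and $h(\boldsymbol 0,\boldsymbol w')$.

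For large $d$, each run thus obtains, in expectation, at least a fraction $\theta-\delta$ of $\mathbb E[h\mid\boldsymbol w_A=\boldsymbol v]$. This fraction never exceeds $1$, so it is at least $\theta-2\delta$ with probability at least $\delta$. By a union bound, with probability $1-o(1)$ every pair has a run that succeeds in this sense.

Fix such an $S$, and take $A$ from Lemma 4. Let $\bar h_S$ and $\bar h$ be the conditional expectations of $h_S$ and $h$ given $\boldsymbol w_A$. Rounding $\boldsymbol w_A$ down to the grid shows that $\bar h_S\ge(\theta-2\delta)\bar h-\delta^2$ with probability $1-o(1)$. Lemma 4 and Jensen's inequality now give

$$\mathbb E\frac{h_S}h\ge\mathbb E\frac{\bar h_S}{h+\delta}-\delta\ge\mathbb E\frac{\bar h_S}{\bar h+\delta}-\delta\ge(\theta-2\delta)\,\mathbb E\frac{\bar h}{\bar h+\delta}-2\delta-o(1).$$

Since $h(\boldsymbol 1)=1$, the value $h(\boldsymbol w)$ is at least a fixed convex combination of the $w_i$. The function $x/(x+\delta)$ is increasing and concave, so the last expectation is at least $\mathbb E[W/(W+\delta)]$. This tends to $1$ as $\delta\to0$. □

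### Black-Box Weighted-Sum Methods

POLYTOPE, RRMS and HS-RRM return only solutions that a given $\alpha$-approximation algorithm $\mathcal A$ produces on weighted sums. The best guarantee for this approach is governed by $\theta_1$, the function $\theta_D$ for $D\equiv1$.

**Theorem 4.** *Fix $\alpha\in(0,1]$, $R\ge0$ and $\epsilon>0$. For all large $d$, there are an instance and an $\alpha$-approximation algorithm $\mathcal A$ for it such that every set of at most $e^{Rd}$ outputs of $\mathcal A$ has aggregate regret ratio at least $1-\alpha\theta_1(R)-\epsilon$. Conversely, for every instance and every $\mathcal A$, expected ratio at most $1-\alpha\theta_1(R)+\epsilon$ is achievable with $\lceil e^{Rd}\rceil$ calls.*

*Proof.* For $D\equiv\alpha$, we have $\theta_D=\alpha\theta_1$. Take $\lambda$ from Lemma 1 with $c=\alpha\theta_1(R)+\epsilon/2$. Use budget $1$ and items $(\sigma,s)$, where $\sigma$ is a permutation of $[d]$ and $s\in\{\alpha,1\}$. The objectives are modular, with

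$$f_i(\{(\sigma,s)\})=s\sum_p\lambda_p\mathbf 1\{\sigma(i)\le pd\}.$$

Let $\mathcal A$ return the best item with $s=\alpha$. Eq. (6) still holds. For outputs $(\sigma_l,\alpha)$, define $L$, $J$ and $Y$ as in the proof of Theorem 2. Then Eq. (8) becomes

$$\frac{\mathbb Eh_S(\boldsymbol w)}d=\sum_p\lambda_p\,\mathbb E\big[\alpha Y\mathbf 1\{\sigma_L(J)\le pd\}\big]\le\sum_p\lambda_p\Lambda_p(\alpha Y)\le c\,\Sigma.$$

For the converse, repeat the proof of Theorem 3(a) with $\mathcal A$ in place of Algorithm 2. The inequality $f^{\boldsymbol u}(X)\ge h(\alpha\boldsymbol u)$ replaces Lemma 3. □

For $\alpha=1$, Theorem 4 gives the optimal ratio with unlimited computation. For $\alpha<1$, it concerns the worst admissible $\mathcal A$, not any particular algorithm such as greedy.

## Case Study

### Subexponentially Many Solutions

At $R=0$, the variable $Y$ is constant, so

$$\theta(0)=\inf_{0<p\le1}\frac{(1-e^{-p})\,\mathbb EW}{\Lambda_p(W)},\qquad\theta_1(0)=\frac{\mathbb EW}{\|W\|_\infty}.$$

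If $W$ is uniform on $[0,1]$, then $\Lambda_p(W)=p-p^2/2\le1-e^{-p}$, and the two sides have ratio tending to $1$ as $p\to0$. Thus $\theta(0)=1/2$. If $\ln W$ is uniform on $[-1,0]$, then $\Lambda_p(W)=1-e^{-p}$ and $\theta(0)=1-1/e$. If $W$ is unbounded, then $\theta(0)=0$.

The limiting aggregate regret ratios for $k=e^{o(d)}$ are therefore as follows.

| Distribution of $W$ | Unlimited computation | Polynomial time | Black box, $\alpha=1-1/e$ |
|---|---|---|---|
| Uniform on $[0,1]$ | $1/2$ | $1/2$ | $\approx0.684$ |
| Log-uniform on $[1/e,1]$ | $1/e$ | $1/e$ | $\approx0.600$ |
| Half-normal | $1$ | $1$ | $1$ |

In the first two rows, one efficiently computed solution matches, up to $\epsilon$, the best worst-case guarantee of subexponentially many optimally chosen ones.

### The Critical Rate

Let $R^*=\inf\{R:\theta(R)=1-1/e\}$. The limiting regret ratio exceeds $1/e$ for $R<R^*$ and equals $1/e$ for $R\ge R^*$. We write $\mathrm{Ent}$ for differential entropy, and put $\mu=1-1/e$ and $\Delta=\ln(1/\mu)$.

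**Theorem 5.** *If $\ln W$ has finite variance and finite differential entropy, then*

$$\mathrm{Ent}(\ln W)-0.18\ \le\ R^*\ \le\ \frac12\ln\left(2\pi e\Big(\frac{\mathrm{Var}(\ln W)}{\Delta^2}+\frac1{12}\Big)\right).$$

*In contrast, $\theta_1(R)<1$ for every finite $R$.*

*Proof.* Suppose that $\theta(R)=\mu$. Then $\mu W\preceq Ye^{-T}$ for some law in $\mathcal Q_R$. Both sides have the same mean, so the comparison extends to all convex functions. Applying it to $-\ln$ gives

$$\mathbb E\ln Y-\mathbb E\ln W\le\tfrac12+\ln\mu<0.04133.$$

Thus $Z=\ln(W/Y)$ satisfies $\mathbb Ee^Z=1$ and $-\mathbb EZ<0.04133$. Gibbs' inequality for the density $12^{12}\exp(12z-12e^z)/11!$ yields

$$\mathrm{Ent}(Z)\le\ln(11!)-12\ln12+12-12\,\mathbb EZ<0.18.$$

The lower bound follows from $R\ge I(W;Y)\ge\mathrm{Ent}(\ln W)-\mathrm{Ent}(Z)$.

For the upper bound, let $U$ be $\ln W$ plus an independent uniform variable on $[0,\Delta]$, and let $Y=\mathbb E[W\mid U]$. Given $U$, the variable $W$ lies in $[\mu e^U,e^U]$. Under this conditional law, its top $p$-fraction contributes at most $pe^U$ to the mean, and the rest contributes at least $(1-p)\mu e^U$. Hence, conditionally on $U$,

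$$\mu\Lambda_p(W)\le\frac{\mu pY}{p+\mu(1-p)}=\frac{pY}{1+p/(e-1)}\le(1-e^{-p})Y.$$

The last step holds because $p/(1-e^{-p})=\frac p2+\frac p2\coth\frac p2$ is convex and so lies below its chord $1+p/(e-1)$ on $[0,1]$.

Averaging over $U$ gives $\mu W\preceq Ye^{-T}$. Therefore $R^*\le I(W;U)=\mathrm{Ent}(U)-\ln\Delta$. Bounding $\mathrm{Ent}(U)$ by the entropy of a Gaussian with the same variance gives the upper bound.

Finally, $\theta_1(R)=1$ would give $W\preceq Y$ for some law in $\mathcal Q_R$. Then $\mathbb E(W-Y)^2=\mathbb EW^2-\mathbb EY^2\le0$, so $Y=W$ and $I(W;Y)=\infty$, a contradiction. □

### Discussion

Half-normal weights have a uniformly distributed direction that is independent of their length. They therefore give the same two regret ratios as a uniformly random non-negative unit vector. For this distribution, $\mathrm{Ent}(\ln W)=1.360\ldots$ and $\mathrm{Var}(\ln W)=\pi^2/8$, so

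$$3.2\le e^{R^*}\le10.1.$$

Thus $10.1^d$ efficiently computed solutions bring both the aggregate and the average regret ratio to $1/e+o(1)$, while $3.2^d$ solutions do not. By Theorems 4 and 5, no constant base suffices for the aggregate guarantee of black-box weighted-sum methods with $\alpha=1-1/e$.

There is also a consequence for the worst-case ratio in Eq. (1). Given any $R$, take $\ln W$ uniform on an interval of length $e^{R+1}$, so that $R<R^*$. By Theorem 2, the best polynomial-time guarantee on $\mathrm{rr}(S)$ with $e^{Rd}$ solutions then stays bounded away from $1/e$ as $d\to\infty$.

## Conclusion

For monotone submodular objectives, a matroid constraint, and bounded or log-concave i.i.d. weights, we determined the limiting optimal aggregate regret ratio at every exponential rate. For smooth weights and positive rates, the same formula gives the average regret ratio. Computational hardness enters this formula as a random discount $e^{-T}$ on each weight.

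It remains open to find the corresponding limit for correlated weights and for the worst-case regret ratio, and to identify what replaces $e^{-T}$ for non-monotone objectives.
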